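# Optimal Gaussian Mixture Approximations of Finite Neural Networks: From Finite to Compact Input Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** At finitely many inputs, a neural network with Gaussian parameters can be approximated by a finite mixture of Gaussian processes to any accuracy $\epsilon$ in the 2-Wasserstein distance. We study how many components this requires. For a tanh network of any widths and depth with a nonsingular Gaussian parameter law, the optimal number is $\epsilon^{-\alpha}$ up to logarithmic factors. The exponent $\alpha$ is explicit, and for networks with few outputs it is about half the exponent known before. This holds on sufficiently large generic finite input sets and, in the uniform norm, on every compact input set with nonempty interior. The upper bound extends to all Lipschitz activations with a Lipschitz derivative, and to ReLU on finite input sets. For a fixed number of inputs, width has the opposite effect: tanh networks of minimal width $n$ have exponent $O(1/n)$, and this order is attained.

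## 1. Introduction

Stochastic neural networks (SNNs) with Gaussian parameters arise as priors and as approximate posteriors in Bayesian deep learning. With independent, suitably scaled parameters they converge to Gaussian processes (GPs) as the width grows (Neal, 1996). A given finite network, however, generally stays at a positive distance from every GP.

Adams et al. (2026) overcame this by using Gaussian mixture models (GMMs). Their main theorem produces, for a finite input set and any $\epsilon>0$, a GMM within 2-Wasserstein distance $\epsilon$ of the network. It discretizes the pre-activations layer by layer, and replaces a component of rank $r$ by about $\epsilon^{-r}$ points (their Section 6.4). These counts multiply over the layers unless the mixture can be compressed, and no a priori gain from compression is given.

Consider a network with $n_0$ input coordinates, hidden widths $n_1,\dots,n_K$ and $m$ outputs, evaluated at $D$ inputs. The rank at layer $k$ can be $n_k\min\{D,n_{k-1}+1\}$. Alternatively, the output can be quantized directly with $O(\epsilon^{-mD})$ points (Graf and Luschgy, 2000). The best exponent of $1/\epsilon$ that we know from earlier work is therefore
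$$
\min\Big\{mD,\ \sum_{k=1}^K n_k\min\{D,n_{k-1}+1\}\Big\}. \tag{1}
$$
For large $D$ this equals $P_K$, where $P_k=\sum_{l=1}^k n_l(n_{l-1}+1)$ counts the parameters of the first $k$ hidden layers and $P_0=0$. Adams et al. give no lower bound for networks, and they leave compact input sets as an open problem. We therefore ask: *how many Gaussian processes are needed to approximate a finite network, on a finite or a compact set of inputs?*

For tanh networks the answer is governed by
$$
\alpha=\tfrac12\Big(P_K+\min\big\{\,mn_K-1,\ \ (m-1)n_K+P_{K-1},\ \ P_K\,\big\}\Big). \tag{2}
$$
For one hidden layer and a scalar output, $\alpha=P_1/2$. Table 1 compares our results with (1).

| Setting | Earlier exponent | This paper |
|---|---|---|
| tanh, many generic inputs | $P_K$ | exactly $\alpha$ |
| tanh, compact set with interior | open | exactly $\alpha$ |
| ReLU, many inputs | $P_K$ | at most $\alpha$, and $0$ if $K=m=1$ |
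| tanh, $D$ inputs, large minimal width $n$ | $mD$ | at most $8mD^2/n$ |
| any Lipschitz activation, one input, wide layers | $m$ | $0$ |

*Table 1: Exponent of $1/\epsilon$ in the number of components, for nonsingular Gaussian parameters. Exponent $0$ means a power of $\log(1/\epsilon)$.*

Our contributions are the following.

- We construct smaller GMM approximations. They allow correlations between layers and cover compact input sets (Theorem 4).
- We prove a matching lower bound for every fully connected tanh architecture. It holds against all GMMs, whatever their weights, means and covariances (Theorem 5).
- We show that at a fixed number of inputs the exponent tends to zero with the width, and we determine its worst-case order in the width (Theorem 8).

### 1.1 Related Works

Quantitative central limit theorems compare a wide untrained network with one GP, also in function space (Favaro et al., 2025; Wiederhold et al., 2026). Their error does not vanish at fixed width. The closest work to ours is Adams et al. (2026). Its quantization approach has since been developed for general nonlinear maps and for control (Figueiredo et al., 2025; Prattis et al., 2026).

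Our upper bounds build on several known ideas. Splitting a Gaussian and linearizing on each piece is the principle of Gaussian sum filters (Alspach and Sorenson, 1972; Kulik and LeGrand, 2024). A single linearization turns a network into a GP (Khan et al., 2019), and Seo et al. (2026) study the Wasserstein error of tangent linearization on manifolds. Canas et al. (2012) show that flats approximate a manifold to higher order than points do. Local moment matching for Gaussian location mixtures comes from Ghosal and van der Vaart (2001) and Zhang (2009), with sharp results in Ma et al. (2024). Approximate deconvolution with a positive mixing density appears in Kruijer et al. (2010). Splitting and linearizing alone do not reach (2), because the output layer has flat directions that must also be exploited.

The lower bounds of Ma et al. (2024) concern components with a fixed variance. Here covariances are free, and the obstruction is curvature. Identifiability of deep tanh networks goes back to Fefferman (1994), and Grohs and Trödler (2026) prove independence of their first parameter derivatives. We need second derivatives too, and obtain the required independence from a theorem of Ax (1971). Our second lower bound uses Gaussian wave packets as test functions, a standard tool of microlocal analysis (Córdoba and Fefferman, 1978).

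## 2. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $x_+=\max\{x,0\}$. Throughout, $\epsilon>0$ is sufficiently small and
$$L=\log(1/\epsilon).$$
Constants $C,c>0$ may change from line to line. They may depend on the architecture, activation, parameter law and input set, but not on $\epsilon$. We write $a\asymp b$ if $cb\le a\le Cb$. For probability laws, $\mu\approx\nu$ means that their total variation distance is at most $\epsilon^4L^C$.

## 3. Preliminaries

### 3.1 Gaussian Processes and Their Mixtures

Let $\mathcal X\subset\mathbb R^{n_0}$ be compact, possibly finite. We equip $C(\mathcal X;\mathbb R^m)$ with the norm $\|f\|=\max_{x\in\mathcal X}|f(x)|$. For $D$ inputs, this is within a factor $\sqrt D$ of the Euclidean norm used by Adams et al. (2026). A GP is a Gaussian measure on this space, possibly degenerate. A GMM of size $M$ is a convex combination of $M$ GPs.

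### 3.2 Wasserstein Distance

The distance $\mathbb W_2(\mu,\nu)$ is the infimum of $(\mathbb E\|X-Y\|^2)^{1/2}$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Its square is jointly convex. A maximal coupling and the Cauchy–Schwarz inequality show that
$$
\mu\approx\nu\ \text{ and }\ \mathbb E\|X\|^4+\mathbb E\|Y\|^4\le L^C\quad\Longrightarrow\quad \mathbb W_2(\mu,\nu)\le\epsilon L^C. \tag{3}
$$

## 4. Problem Formulation

### 4.1 Stochastic Neural Networks

Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and $K\ge1$. The network is
$$
h_0(x)=x,\qquad z_k=W_{k-1}h_{k-1}+b_{k-1},\qquad h_k=\sigma(z_k),\qquad f^w=z_{K+1}.
$$
We write $A=W_K$, with columns $a_j\in\mathbb R^m$, and $b=b_K$. Let $u_j\in\mathbb R^{n_{K-1}+1}$ be the incoming weights and bias of neuron $j$ in layer $K$, and let $\theta\in\mathbb R^{P_{K-1}}$ collect all earlier parameters. Thus
$$
\omega=(\theta,u_1,\dots,u_{n_K}),\qquad w=(\omega,A,b),\qquad f^w=b+\sum_j a_jh_{K,j}.
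$$

The vector $w$ is Gaussian with arbitrary mean and covariance. We denote by $\rho$ and $\rho_0$ the ranks of the covariances of $w$ and $\omega$. Singular covariances cover deterministic layers and tied weights, including convolutions.

Induction over the layers gives
$$
\|f^w\|\le C(1+|w|)^{K+1},\qquad \|f^{w+v}-f^w\|\le C(1+|w|+|v|)^C|v|, \tag{4}
$$
and likewise for each $h_k$. If $\sigma'$ is Lipschitz, it also gives
$$
\|f^{w+v}-f^w-\partial_wf^w[v]\|\le C(1+|w|+|v|)^C|v|^2. \tag{5}
$$

### 4.2 Problem Statement

**Problem 1.** Let $p_{nn}$ be the law of $f^w$ on $\mathcal X$. Determine the growth, as $\epsilon\to0$, of
$$
M(\epsilon)=\min\{M:\ \mathbb W_2(p_{nn},q)\le\epsilon\text{ for some GMM }q\text{ of size }M\}.
$$

#### 4.2.1 Approach Outline

We split the parameter law into Gaussians of width $\sqrt\epsilon$. On each piece a smooth network is affine up to an error $\epsilon$, so each split direction costs a factor $\epsilon^{-1/2}$. ReLU kinks and the overall scale of the output weights turn out to cost only logarithmic factors.

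For the converse, a set of substantial Gaussian measure contains many collinear triples. Three tanh networks can be nearly collinear only if their parameters are close in a specific anisotropic sense. This limits the probability that a single component can account for.

## 5. Splitting Distributions into Gaussian Components

We use three splitting operations, each in a fixed dimension. They are proved in Appendix B.1. The first is a form of the known moment matching argument.

**Proposition 1.** Let $\nu$ be a law on $\mathbb R^k$ and $0<s\le R$. Let $E$ be a Borel set in a ball of radius $R$, with $\nu(E)\ge1-\epsilon^4$. Then $\nu*\mathcal N(0,s^2I)\approx q$, where $q$ is a mixture of at most $C(RL/s)^k$ Gaussians $\mathcal N(y,s^2I)$ with $y\in E$.

The second separates a Gaussian from the origin.

**Proposition 2.** If $|\bar a|\le L^C$, then $\mathcal N(\bar a,I_k)\approx q$, where $q$ is a mixture of at most $L^C$ Gaussians $\mathcal N(y,s^2I)$ with $|y|\le L^C$ and $s\le1$. Each is either *far*, meaning $|y|\ge L^7s$, or *negligible*, meaning $|y|+s\le\epsilon L^C$.

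The third handles multiplication or division by a nearly constant Gaussian factor.

**Proposition 3.** Let $(t,g)$ be standard Gaussian in $\mathbb R\times\mathbb R^k$, let $0\le\kappa\le2L^{-7}$, and let $j\in\{-1,1\}$. The law of $(t,(1+\kappa t)^jg)$ is $\approx$ a mixture of at most $L^C$ Gaussians $\mathcal N(y,\frac12I)$ with $y\in[-L,L]^{k+1}$.

## 6. Stochastic Neural Networks as Mixtures of Optimal Size

### 6.1 Upper Bounds

Call $(\sigma,\mathcal X)$ *admissible* if either $\sigma'$ is Lipschitz, or $\sigma$ is piecewise linear with finitely many pieces and $\mathcal X$ is finite.

**Theorem 4.** Let $\sigma$ be Lipschitz, $w$ Gaussian and $\mathcal X$ compact.

(a) In all cases, $M(\epsilon)\le\epsilon^{-\rho_0}L^C$.

(b) If $(\sigma,\mathcal X)$ is admissible, then $M(\epsilon)\le\epsilon^{-\rho/2}L^C$.

(c) If $(\sigma,\mathcal X)$ is admissible and $w$ is nonsingular, then $M(\epsilon)\le\epsilon^{-\alpha}L^C$.

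(d) If $\sigma$ is piecewise linear with finitely many pieces, $\mathcal X$ is finite, $w$ is nonsingular and $K=m=1$, then $M(\epsilon)\le L^C$.

The proof is in Appendix B.2. The three terms in (2) correspond to three constructions:

1. Split all directions at scale $\sqrt\epsilon$, except $b$ and the scale of $A$.
2. Round $\theta$ to precision $\epsilon$, which frees the scale of each column $a_j$ separately.
3. Round $\omega$ to precision $\epsilon$, which frees all of $A$.

### 6.2 A Matching Lower Bound

For tanh, the best of these three constructions is optimal among all mixtures. Put
$$D_0=1+n_K\binom{P_{K-1}+n_{K-1}+3}{2}.$$

**Theorem 5.** Let $\sigma=\tanh$ and let $w$ be nonsingular. For every compact $\mathcal X$ with nonempty interior, and for Lebesgue-almost every set $\mathcal X$ of $D\ge D_0$ inputs,
$$
c\,\epsilon^{-\alpha}L^{-n_K-1}\ \le\ M(\epsilon)\ \le\ \epsilon^{-\alpha}L^C .
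$$

The proof, in Appendix B.3, combines two lemmas. The first is uniform over all means and covariances.

**Lemma 6.** For every $d\ge1$ and $\delta\in(0,1)$ there is $\eta\in(0,\frac12)$ with the following property. For every Gaussian law $\gamma$ on $\mathbb R^d$ and every nonempty compact $T\subset\mathbb R^d$, some $y\in T$ satisfies
$$
\gamma\{y'\in T:\ (1-\lambda)y+\lambda y'\notin T\text{ for all }\lambda\in[\eta,1-\eta]\}\le\delta .
$$

The second measures the curvature of the set of network functions. Define
$$
\Psi(w,w')=|\omega-\omega'|^2+|\theta-\theta'|\operatorname{dist}(A',\mathbb RA)+\sum_j|u_j-u_j'|\operatorname{dist}(a_j',\mathbb Ra_j).
$$

**Lemma 7.** In the setting of Theorem 5 there are a finite set $\mathcal X_0\subset\mathcal X$ and a closed ball $B$ of positive radius in parameter space such that, for all $w,w',w''\in B$ and $\lambda\in[0,1]$,
$$
\max_{\mathcal X_0}\big|(1-\lambda)f^w+\lambda f^{w'}-f^{w''}\big|\ \ge\ c\,\lambda(1-\lambda)\Psi(w,w').
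$$

### 6.3 A Fixed Number of Inputs

The threshold $D_0$ grows with the network. When the number of inputs is fixed and the layers are wide, the output law is smoother and far fewer components suffice.

**Theorem 8.** Let $\mathcal X$ consist of $D$ distinct inputs, and let $n=\min_{1\le k\le K}n_k$.

(a) Let $D=1$ and let $\sigma$ be Lipschitz. If the conditional covariance of $b$ given the other parameters is nonsingular, then $M(\epsilon)\le CL^{m(K+3)/2}$.

(b) Let $\sigma=\tanh$ and let $w$ be nonsingular. With $\beta=(\frac n{2D}-KD)_+$,
$$M(\epsilon)\le\epsilon^{-2mD/(2+\beta)}L^C.$$
In particular, $M(\epsilon)\le\epsilon^{-8mD^2/n}L^C$ if $n\ge4KD^2$.

(c) Let $\sigma=\tanh$, $w\sim\mathcal N(0,I)$ and $m\ge2$. Suppose that $\mathcal X$ contains three affinely independent points, that $n_K=n\ge3$, and that $n_k\ge18(n+K)$ for $1\le k<K$. Then
$$M(\epsilon)\ge c\,\epsilon^{-1/(2n+3)}L^{-1/2}.$$

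By (c), the order $1/n$ in (b) cannot be improved in general, at any depth. The proof is in Appendix B.4.

## 7. Conclusion

We determined, up to logarithmic factors, the number of Gaussian processes needed to approximate a tanh network on a compact set with interior or on a large generic finite set. We also showed that at a fixed number of inputs the worst-case exponent is inversely proportional to the width.

These results concern mixture size as $\epsilon\to0$ for a fixed network. We have not tracked the constants or the powers of the logarithm, which can be large, and we make no claim about running time. The exact exponents for deep ReLU networks and for intermediate numbers of inputs remain open.

## Appendix A. Classical Results Used in the Proofs

**Richter (1957).** Given a probability measure on a measurable space and $N$ integrable functions, one of which is the constant $1$, some probability measure with at most $N$ atoms has the same $N$ integrals.

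**Ax (1971, Theorem 3).** Let $y_1,\dots,y_N$ be real-analytic functions on $\mathbb R^d$, no nontrivial rational linear combination of which is constant. Then the field $\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree over $\mathbb R$ at least $N$ plus the generic rank of the Jacobian of $y$.

**Remez (1936).** If $Q$ is a real polynomial of degree at most $D$, $J$ is an interval and $E\subset J$ has positive measure, then $\sup_J|Q|\le(4\operatorname{Leb}(J)/\operatorname{Leb}(E))^D\sup_E|Q|$.

## Appendix B. Proofs

### B.1 Proofs for Section 5

Below, $\phi$ is the standard Gaussian density and $\mathrm{He}_\beta$ are the probabilists' Hermite polynomials, indexed by multi-indices.

**Proof of Proposition 1.** Rescale to $s=1$ and condition $\nu$ on $E$. Partition $E$ into at most $CR^k$ cells, each inside a unit ball. On each cell, use Richter's theorem to match all moments up to degree $\ell=\lceil L\rceil$ with at most $CL^k$ atoms in that cell.

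To bound the error on one cell, center its ball at the origin. For $|y|\le1$,
$$\frac{\phi(x-y)}{\phi(x)}=\sum_\beta \frac{y^\beta\,\mathrm{He}_\beta(x)}{\beta!}.$$
The terms of degree above $\ell$ have squared $L^2(\phi)$ norm $\sum_{i>\ell}|y|^{2i}/i!\le e/(\ell+1)!\le\epsilon^8$. The other terms have the same integral under both mixing measures. So the total variation error on each normalized cell is at most $\epsilon^4$. Average over the cells. ∎

**Proof of Proposition 2.** If $|\bar a|\ge L^7$, there is nothing to prove. Otherwise let $\xi_i$ be independent standard Gaussian vectors and set
$$a^{(l)}=\bar a+\sqrt3\sum_{i=1}^l2^{-i}\xi_i .$$
Then $a^{(\infty)}\sim\mathcal N(\bar a,I)$. Let $l_*=\lceil\log_2(1/\epsilon)\rceil$, and let $T$ be the first $l$ such that $|a^{(l)}|\ge L^72^{-l}$ or $l=l_*$. Since $T$ is a stopping time, the law of $a^{(\infty)}$ given $(T,a^{(T)})$ is $\mathcal N(a^{(T)},4^{-T}I)$.

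With probability at least $1-\epsilon^4$ we have $|\xi_i|\le L$ for all $i\le l_*$, which implies $|a^{(T)}|\le4L^72^{-T}$. Condition on this last inequality, and apply Proposition 1 for each value $l$ of $T$, with $s=2^{-l}$ and $R=4L^7s$. For $l<l_*$ take $E=\{L^7s\le|y|\le R\}$, which gives far components. For $l=l_*$ take $E=\{|y|\le R\}$, which gives negligible ones. ∎

**Proof of Proposition 3.** Let $S=[-L,L]^{k+1}$. The law in question gives mass at most $\epsilon^4$ to the complement of $S$. On $S$ its density is $\psi\phi$, where
$$
\psi(t,v)=(1+\kappa t)^{-jk}\exp\Big(\tfrac12\big(1-(1+\kappa t)^{-2j}\big)\sum_i v_i^2\Big).
$$
On the complex polydisc of radius $L^2$ we have $|\kappa t|\le2L^{-5}$. Hence $\psi$ is holomorphic there, $|\psi|\le2$ and $\psi(0)=1$. Its Taylor coefficients satisfy $|\psi_\beta|\le2L^{-2|\beta|}$. So its Taylor polynomial $Q$ of degree $\lceil L\rceil$ satisfies $|\psi-Q|\le\epsilon^4$ on $S$.

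Let $Y,Y'$ be independent $\mathcal N(0,\frac12I)$ vectors, and put
$$X=Y+Y',\qquad \tilde Q(y)=\sum_{|\beta|\le\lceil L\rceil}\psi_\beta\,\mathrm{He}_\beta(2y).$$
Given $X$, the vector $2Y$ has law $\mathcal N(X,I)$. Therefore $\mathbb E[\tilde Q(Y)\mid X]=Q(X)$, that is,
$$
\big(\tilde Q\cdot\mathcal N(0,\tfrac12I)\big)*\mathcal N(0,\tfrac12I)=Q\phi .
$$

The identity $\mathrm{He}_i(x)=\mathbb E(x+\mathrm iZ)^i$, for $Z$ standard normal, gives $|\mathrm{He}_i(x)|\le(|x|+\sqrt i)^i$. Summing over $\beta$ yields
$$
\sup_S|\tilde Q-1|\le2\sum_{\beta\ne0}(3/L)^{|\beta|}\le\tfrac12,\qquad
\big(\mathbb E\tilde Q(Y)^2\big)^{1/2}\le2\sum_\beta(CL^{-3/2})^{|\beta|}\le C .
$$
Jensen's inequality gives $\mathbb EQ(X)^2\le C$ as well. By Cauchy–Schwarz, restricting either $Q\phi$ or $\tilde Q\cdot\mathcal N(0,\frac12I)$ to $S$ removes at most $\epsilon^4$ of absolute mass.

The restriction of $\tilde Q\cdot\mathcal N(0,\frac12I)$ to $S$ is thus a positive measure of mass $1+O(\epsilon^4)$. If $\nu$ is its normalization, the law in question is $\approx\nu*\mathcal N(0,\frac12I)$. Apply Proposition 1. ∎

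### B.2 Proof of Theorem 4

Call a Gaussian vector or process *moderate* if it has the form $g_0+\sum_{i\le C}\zeta_ig_i$, with independent standard normal $\zeta_i$ and deterministic $g_i$ of norm at most $L^C$. Say that a law has *cost* $r$ if it is within $\epsilon L^C$, in $\mathbb W_2$, of a mixture of at most $\epsilon^{-r}L^C$ moderate Gaussians. If $p_{nn}$ has cost $r$, then replacing $\epsilon$ by $\epsilon L^{-C-1}$ gives $M(\epsilon)\le\epsilon^{-r}L^C$.

We use the following rules.

- A mixture of $\epsilon^{-r}L^C$ laws of cost $r'$ has cost $r+r'$, by convexity.
- Costs add under independent sums.
- A perturbation of size $\epsilon L^C$ in $\mathbb W_2$ preserves the cost. By (3), so does $\approx$ between laws with fourth moments at most $L^C$.

The moment condition always holds below, by (4). Each construction has a bounded number of stages, and its constants are uniform over the components.

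**Step 1: a piecewise linear activation preserves cost $0$.** Suppose a random vector of bounded dimension has cost $0$. Affine maps with coefficients at most $L^C$ preserve this property. We claim that applying a piecewise linear $\sigma$ to one coordinate does too.

Such a $\sigma$ is an affine function plus a linear combination of shifted ReLUs, so it suffices to treat the ReLU. Since it is Lipschitz, it also suffices to treat a moderate Gaussian vector $X$. Let $z$ be the coordinate in question, with standard deviation $s_0$.

If $|\mathbb Ez|\ge L^7s_0$, then $z$ has a fixed sign with probability at least $1-\epsilon^4$, and we replace $z_+$ by $z$ or $0$. Otherwise put $a=z/s_0$ and write $X=X'+va$, where $X'$ is moderate and independent of $a$, and $|v|\le L^C$. Split $a$ by Proposition 2. On a far component, $z$ again has a fixed sign with probability at least $1-\epsilon^4$. On a negligible component, replace $z_+$ by $0$. In every case the result is a moderate Gaussian and the error is at most $\epsilon L^C$.

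**Step 2: a nearly constant factor preserves the cost.** Let $Z$ have cost $r$, let $t$ be an independent standard normal variable, and let $0\le\kappa\le2L^{-7}$. Then $(1+\kappa t)Z$ has cost $r$.

Indeed, the multiplication enlarges $\mathbb W_2$ errors by at most a factor $2$. If $Z=g_0+\sum_i\zeta_ig_i$ is moderate, then $(1+\kappa t)Z$ is an affine function of $(t,(1+\kappa t)\zeta)$. It has cost $0$ by Proposition 3.

**Step 3: part (a).** Write $w=\bar w+Sg+\zeta$. Here $g$ is standard Gaussian in $\mathbb R^{\rho_0}$, and $\zeta$ is an independent Gaussian vector that affects only $(A,b)$. Round $g$ to the nearest point of $\epsilon\mathbb Z^{\rho_0}\cap[-L,L]^{\rho_0}$. The rounding error has fourth moment $O(\epsilon^4)$, so by (4) the network changes by $O(\epsilon)$ in $\mathbb W_2$. Given the rounded value, $\omega$ is fixed and the network is a moderate GP.

**Step 4: part (b).** We show that $f^w$ has cost $\rho/2$ for every moderate Gaussian $w$ of rank $\rho$. Write $w$ as an affine function of a standard Gaussian vector in $\mathbb R^\rho$, and apply Proposition 1 to
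$$\mathcal N(0,I)=\mathcal N(0,(1-\epsilon)I)*\mathcal N(0,\epsilon I).$$
This gives $\epsilon^{-\rho/2}L^C$ components. On each, $w$ has a mean $\bar w$ with $|\bar w|\le L^C$ and a covariance at most $\epsilon L^CI$. It remains to prove that $f^w$ has cost $0$ on such a component.

If $\sigma'$ is Lipschitz, (5) shows that the GP $f^{\bar w}+\partial_wf^{\bar w}[w-\bar w]$ has error at most $\epsilon L^C$.

If $\sigma$ is piecewise linear, let $\bar h_k$ be the activations at $\bar w$, and define
$$
\tilde z_1=z_1,\qquad \tilde z_{k+1}=\bar W_k\sigma(\tilde z_k)+(W_k-\bar W_k)\bar h_k+b_k .
$$
Then
$$
z_{k+1}-\tilde z_{k+1}=\bar W_k\big(\sigma(z_k)-\sigma(\tilde z_k)\big)+(W_k-\bar W_k)(h_k-\bar h_k).
$$
By (4) and induction, $f^w-\tilde z_{K+1}$ has root mean square norm at most $\epsilon L^C$. As $\mathcal X$ is finite, $\tilde z_{K+1}$ is obtained from $w$ by a bounded number of the operations in Step 1, carrying $w$ along. So it has cost $0$.

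**Step 5: the scale of the output weights is free.** Assume admissibility and fix $\tau>0$. Let $\omega$ be a moderate Gaussian of rank $k$, and let $A\sim\mathcal N(\bar A,\tau^2I)$ be independent of it, with $|\bar A|\le L^C$. We claim that
$$
Ah_K\ \text{ has cost }\ (k+mn_K-1)/2. \tag{6}
$$

Split $A/\tau$ by Proposition 2. On a negligible component, replace $Ah_K$ by $0$. On a far component, write
$$A/\tau=y+s\big(t\,y/|y|+\xi\big),$$
where $t$ is standard normal and $\xi$ is an independent standard Gaussian in $y^\perp$. With $\kappa=s/|y|\le L^{-7}$ and $\xi'=\xi/(1+\kappa t)$,
$$
Ah_K=(1+\kappa t)\,\tilde Ah_K,\qquad \tilde A=\tau(y+s\xi').
$$

Split the law of $(t,\xi')$ by Proposition 3 with $j=-1$. On each resulting component, $t$ is independent of $(\omega,\tilde A)$, and $(\omega,\tilde A)$ is a moderate Gaussian of rank $k+mn_K-1$. Moreover,
$$1+\kappa t=r_0(1+\kappa't'),$$
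with a constant $r_0\in[\frac12,2]$, a standard normal $t'$, and $\kappa'\le2L^{-7}$. Steps 4 and 2 now give (6).

**Step 6: parts (c) and (d).** Let $\tau^2$ be the least eigenvalue of the covariance of $w$. Proposition 1 splits $w$ into $L^C$ components $\mathcal N(\bar w,\tau^2I)$ with $|\bar w|\le L$. We may therefore assume that $w$ has this form, so that its coordinates are independent. There are three ways to continue.

1. Apply (6) with $k=P_K$, and add $b$. The cost is $(P_K+mn_K-1)/2$.
2. Round $\theta$ as in Step 3. Given the rounded value, $b$ and the terms $a_jh_{K,j}$ are independent. Each term is a network with one neuron in its last hidden layer, and by (6) it has cost $(n_{K-1}+m)/2$. The total cost is
$$P_{K-1}+\tfrac12n_K(n_{K-1}+m)=\tfrac12\big(P_K+(m-1)n_K+P_{K-1}\big).$$
3. Round $\omega$ as in Step 3. The cost is $P_K$.

The least of these costs is $\alpha$, which proves (c).

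For (d), each $h_{1,j}$ has cost $0$ by Step 1. Split the independent scalar $a_j/\tau$ by Proposition 2. On each component it is either negligible or of the form $y(1+\kappa t)$ with $0\le\kappa\le L^{-7}$. By Step 2, $a_jh_{1,j}$ has cost $0$. Summing these independent terms and $b$ finishes the proof. ∎

### B.3 Proofs for Section 6.2

**Proof of Lemma 6.** If $\gamma$ is a point mass, take $y$ to be its atom when that lies in $T$, and any point of $T$ otherwise. In the remaining case, choose affine coordinates on the support of $\gamma$ in which it is standard Gaussian in $\mathbb R^k$, with $1\le k\le d$. Choose $R=R(d,\delta)$ so that the centered ball $B_R$ has measure at least $1-\delta/2$. If $T$ misses $B_R$, any $y\in T$ works.

Otherwise take $y\in T\cap B_R$. Call $y'$ *exceptional* if it lies in the set displayed in the lemma. That set is relatively open in $T$, hence Borel.

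Consider the exceptional points of $B_R$ on one ray from $y$. If two of them are at distances $r<r'$ from $y$, then $r/r'\notin[\eta,1-\eta]$, because the nearer point belongs to $T$. Let $r_*\le2R$ be the supremum of their distances. All the distances then lie in $[0,\eta r_*]\cup[(1-\eta)r_*,r_*]$, a set of length at most $4\eta R$.

In polar coordinates about $y$, the exceptional points of $B_R$ therefore have Gaussian measure at most $C(d,R)\eta$. Choose $\eta$ so that this is at most $\delta/2$. ∎

**Proof of Lemma 7.** Choose $\omega^*$ so that $1$ and all entries of $W_0,\dots,W_{K-1}$ are linearly independent over $\mathbb Q$. In Steps 1 and 2, all functions and parameter derivatives are evaluated at $\omega^*$.

*Step 1: the coordinates of $x,h_1,\dots,h_K$ are algebraically independent over $\mathbb R$.* Assume this for $x,h_1,\dots,h_{k-1}$, which is trivial when $k=1$. Let $y=(x,2z_1,\dots,2z_k)$, a list of $N=n_0+\dots+n_k$ functions.

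Suppose that $q_0\cdot x+\sum_{l\le k}2q_l\cdot z_l$ is constant, with rational vectors $q_l$. Comparing coefficients gives $q_0+2W_0^\top q_1=0$ and $W_{l-1}^\top q_l=0$ for $l\ge2$. By the choice of $\omega^*$, every $q_l$ vanishes.

Ax's theorem now shows that $\mathbb R(y,e^y)$ has transcendence degree at least $N+n_0$. Since $e^{2z}=(1+\tanh z)/(1-\tanh z)$, this field lies in the field generated by the $N+n_0$ coordinates of $x,e^x,h_1,\dots,h_k$. These are therefore algebraically independent, which completes the induction.

Let $\mathcal R_k$ be the real polynomial ring generated by the coordinates of $x,h_1,\dots,h_k$. We have $\sigma'=1-\sigma^2$ and $\sigma''=2\sigma^3-2\sigma$. Hence all parameter derivatives of $z_{k,j}$ lie in $\mathcal R_{k-1}$, and
$$
1,\quad h_{k,j},\quad\sigma'(z_{k,j}),\quad\sigma''(z_{k,j})\quad(j\le n_k)\qquad\text{are linearly independent over }\mathcal R_{k-1}. \tag{7}
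$$

*Step 2: first derivatives.* Let a dot denote differentiation in a parameter direction $v$. We claim that $\dot z_{k,j}\equiv0$ forces $v$ to vanish on the incoming parameters of neuron $(k,j)$ and on all earlier layers. This is clear for $k=1$. For $k\ge2$, omitting the layer index on weights and biases,
$$
\dot z_{k,j}=\dot b_j+\sum_i\dot W_{ji}h_{k-1,i}+\sum_iW_{ji}\,\sigma'(z_{k-1,i})\,\dot z_{k-1,i}.
$$
If this vanishes, then (7) and $W_{ji}\ne0$ give $\dot b_j=0$, $\dot W_{ji}=0$ and $\dot z_{k-1,i}\equiv0$ for every $i$. The claim follows by induction.

*Step 3: second derivatives.* Let $\nabla$ act on $h_{K,j}$ and $z_{K,j}$ through the variables $\omega_j=(\theta,u_j)$. Consider the closed cone of tuples $\mathbf c=(c_0,(c_j,\xi_j,\Xi_j)_j)$, with scalars $c_0,c_j$, vectors $\xi_j$ and positive semidefinite matrices $\Xi_j$. Define a function of $x$ by
$$
\Lambda_\omega\mathbf c=c_0+\sum_j\Big(c_jh_{K,j}+\xi_j\cdot\nabla h_{K,j}+\tfrac12\langle\Xi_j,\nabla^2h_{K,j}\rangle\Big),
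$$
with all terms evaluated at $\omega$.

Suppose $\Lambda_{\omega^*}\mathbf c\equiv0$. By (7), the coefficient of $\sigma''(z_{K,j})$ vanishes, so $\nabla z_{K,j}^\top\Xi_j\nabla z_{K,j}\equiv0$. Any eigenvector $v$ of $\Xi_j$ with positive eigenvalue would satisfy $v\cdot\nabla z_{K,j}\equiv0$, contrary to Step 2. Thus $\Xi_j=0$. The coefficient of $\sigma'(z_{K,j})$ and Step 2 then give $\xi_j=0$, and finally $c_0=c_j=0$.

The functions $\Lambda_{\omega^*}\mathbf c$ span a space $\mathcal V$ of analytic functions of dimension at most $D_0$. The determinant of a basis of $\mathcal V$, evaluated at $\dim\mathcal V$ points, is a nonzero analytic function of those points. So, for both kinds of input set in Theorem 5, there is a finite $\mathcal X_0\subset\mathcal X$ on which no nonzero element of $\mathcal V$ vanishes identically.

From now on $\|\cdot\|$ is the maximum over $\mathcal X_0$. Compactness of the unit sphere of the cone and continuity in $\omega$ give
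$$
\|\Lambda_\omega\mathbf c\|\ge c\,|\mathbf c|\qquad\text{for all }\omega\text{ near }\omega^*\text{ and all }\mathbf c\text{ in the cone}. \tag{8}
$$

*Step 4: three networks.* Let $B$ have radius $r\le\frac12$ and center $(\omega^*,A^*,0)$, where every entry of $A^*$ is $1$. Put
$$
\Delta=(1-\lambda)f^w+\lambda f^{w'}-f^{w''},\qquad v_j=\omega_j-\omega_j'',\qquad v_j'=\omega_j'-\omega_j'',
$$
$$
U=\sum_j\big((1-\lambda)|v_j|^2+\lambda|v_j'|^2\big).
$$
By Taylor expansion about $\omega''$, output coordinate $l$ of $\Delta$ equals $\Lambda_{\omega''}\mathbf c^l+O(rU)$, for a tuple $\mathbf c^l$ with
$$
\xi_j^l=(1-\lambda)A_{lj}v_j+\lambda A'_{lj}v_j',\qquad
\Xi_j^l=(1-\lambda)A_{lj}v_jv_j^\top+\lambda A'_{lj}v_j'v_j'^\top .
$$
All entries of $A$ and $A'$ are at least $\frac12$. So $\mathbf c^l$ lies in the cone, and $\sum_j\operatorname{tr}\Xi_j^l\ge U/2$. For a small $r$, independent of $\lambda$, (8) absorbs the remainder and gives
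$$
U+\sum_{l,j}|\xi_j^l|\le C\|\Delta\|. \tag{9}
$$
Since $U\ge\lambda(1-\lambda)|\omega-\omega'|^2$, this controls the first term of $\Psi$.

For the other terms, consider a matrix $E=(1-\lambda)av^\top+\lambda a'v'^\top$ with $|a|\asymp|a'|\asymp1$. Projecting its columns onto $a^\perp$ and onto $a'^\perp$ gives
$$\lambda\operatorname{dist}(a',\mathbb Ra)|v'|\le|E|,\qquad(1-\lambda)\operatorname{dist}(a,\mathbb Ra')|v|\le|E|.$$
The two distances are comparable, so
$$
\lambda(1-\lambda)\operatorname{dist}(a',\mathbb Ra)\,|v-v'|\le C|E| .
$$
The $\theta$-coordinates of all the $\xi_j^l$ form such a matrix, with $a$ and $a'$ the vectorizations of $A$ and $A'$. For fixed $j$, the $u_j$-coordinates form one with $a=a_j$ and $a'=a'_j$. Together with (9), this controls the remaining terms of $\Psi$. ∎

**Proof of Theorem 5.** The upper bound is Theorem 4(c).

*Step 1: a volume bound.* We claim that, uniformly in $w\in B$,
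$$
\operatorname{Leb}\{w'\in B:\Psi(w,w')\le\epsilon\}\le C\epsilon^\alpha L^{n_K+1}. \tag{10}
$$
Abbreviate $n=n_K$, $p=P_{K-1}$ and $s=n_{K-1}+1$, so that $P_K=p+ns$.

We use orthonormal coordinates for $A'$. Let $y_j\in\mathbb R^{m-1}$ be the component of $a_j'$ orthogonal to $a_j$. The matrices whose $j$-th column is parallel to $a_j$ for every $j$ form an $n$-dimensional space containing $A$. Let $t\in\mathbb R^{n-1}$ be the component of $A'$ in this space orthogonal to $A$. Then $\operatorname{dist}(A',\mathbb RA)=|(t,y)|$. The remaining coordinate of $A'$ and the bias $b'$ range over bounded sets.

Rescale $(t,y)$ by $\epsilon^{-1/2}$. In the new variables, $\Psi\le\epsilon$ implies
$$
|\theta-\theta'|\le\frac{2\sqrt\epsilon}{1+|(t,y)|},\qquad|u_j-u_j'|\le\frac{2\sqrt\epsilon}{1+|y_j|}.
$$
The volume is therefore at most
$$
C\epsilon^{(P_K+mn-1)/2}\int_{|(t,y)|\le C\epsilon^{-1/2}}(1+|(t,y)|)^{-p}\prod_j(1+|y_j|)^{-s}\,dt\,dy .
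$$
The region $R\le1+|(t,y)|\le2R$ contributes at most $CR^\chi L^n$ to the integral, where
$$\chi=n-1-p+n(m-1-s)_+ .$$
Summing over dyadic $R$ bounds the integral by $C\epsilon^{-\chi_+/2}L^{n+1}$. Finally,
$$mn-1-\chi_+=\min\{mn-1,\ (m-1)n+p,\ p+ns\},$$
which gives (10).

*Step 2: counting components.* Let $q=\sum_{i\le M}\pi_i\gamma_i$ satisfy $\mathbb W_2(p_{nn},q)\le\epsilon$, and restrict all functions to $\mathcal X_0$. Couple $w$, a label $I\sim\pi$ and a vector $Y$ with conditional law $\gamma_I$ given $I$, so that $\mathbb E\|f^w-Y\|\le\epsilon$.

Put $p_0=\mathbb P(w\in B)>0$ and $\epsilon'=2\epsilon/p_0$. Let $T$ be the closed $\epsilon'$-neighborhood of $\{f^v:v\in B\}$. By Markov's inequality, the event
$$\mathcal E=\{w\in B,\ \|f^w-Y\|\le\epsilon'\}$$
has probability at least $p_0/2$. On this event, $Y\in T$.

Apply Lemma 6 to each $\gamma_i$ with $\delta=p_0/4$. This gives points $y_i\in T$ and a number $\eta$ that does not depend on $i$ or $\epsilon$. Choose $w_i\in B$ with $\|f^{w_i}-y_i\|\le\epsilon'$.

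With probability at least $p_0/4$, the event $\mathcal E$ holds and $(1-\lambda)y_I+\lambda Y\in T$ for some $\lambda\in[\eta,1-\eta]$. In that case some $w''\in B$ satisfies
$$\|(1-\lambda)f^{w_I}+\lambda f^w-f^{w''}\|\le2\epsilon',$$
and Lemma 7 gives $\Psi(w_I,w)\le C\epsilon$. Since $w$ has a bounded density, (10) yields
$$
\frac{p_0}4\le\sum_{i\le M}\mathbb P\big(w\in B,\ \Psi(w_i,w)\le C\epsilon\big)\le CM\epsilon^\alpha L^{n_K+1}.\qquad∎
$$

### B.4 Proofs for Section 6.3

For distinct inputs $x_1,\dots,x_D$, let $H_k\in\mathbb R^{n_k\times D}$ have columns $h_k(x_i)$, and put $s_k=\min_{|\xi|=1}|H_k\xi|$.

**Lemma 9.** Let $\sigma=\tanh$, let $w$ be nonsingular, and suppose $n_1,\dots,n_k\ge n$. Then
$$\mathbb P(s_k\le t)\le Ct^{\,n/(2D)-kD}\qquad(0<t\le1).$$

*Proof.* The density of $w$ is at most a constant times that of $\mathcal N(0,vI)$, for a large $v$. So we may assume that $w\sim\mathcal N(0,vI)$ and that $t$ is small. Put $R=\exp(C_0\sqrt{\log(1/t)})$ with $C_0$ large. Every fixed power of $R$ is $t^{-o(1)}$.

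The entries of $H_k$ are bounded by $1$. If $s_k\le t$, then $|H_k\xi|\le Ct$ for some $\xi$ in a fixed $t$-net of the unit sphere, which has at most $Ct^{1-D}$ points. Fix such a $\xi$, and an index $i$ with $|\xi_i|\ge D^{-1/2}$.

*First layer.* For a neuron with weights $u$ and bias $b_0$, set $y=e^{2b_0}$ and $y_j=e^{-2u\cdot x_j}$. Its coordinate of $H_1\xi$ is
$$
\sum_j\xi_j\frac{y-y_j}{y+y_j}=\frac{Q(y)}{\prod_j(y+y_j)},\qquad \deg Q\le D,\qquad Q(-y_i)=-2\xi_iy_i\prod_{j\ne i}(y_j-y_i).
$$
Let $\tau=t^{1/(2D-1)}$. Outside an event of probability $C\tau$, the numbers $y,y_1,\dots,y_D$ lie in $[1/R,R]$ and $|u\cdot(x_i-x_j)|\ge\tau$ for all $j\ne i$. Then
$$\sup_{[-R,R]}|Q|\ge cR^{-D}\tau^{D-1}.$$
On the other hand, a coordinate of size at most $Ct$ requires $|Q(y)|\le CR^Dt$. Given $u$, the Remez inequality confines such $y$ to a set of length at most $CR^3\tau$.

The variable $y$ is independent of $u$ and has a bounded density. So the coordinate is at most $Ct$ in size with probability at most $CR^3\tau\le Ct^{1/(2D)}$. Independence of the neurons and a union bound over the net prove the case $k=1$.

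*Later layers.* Given $H_{k-1}$, the rows of $H_k$ are independent copies of $\tanh z$. Here $z\in\mathbb R^D$ is centered Gaussian, with covariance between $vs_{k-1}^2I$ and $CI$. Given its other coordinates, $z_i$ has variance at least $vs_{k-1}^2$.

Outside an event of probability $t$ we have $e^{2|z_i|}\le R$, and on this interval $\tanh'\ge1/R$. Since $s_{k-1}\le C$, it follows that
$$\mathbb P\big(|\xi\cdot\tanh z|\le Ct\mid H_{k-1}\big)\le CR\min\{1,t/s_{k-1}\}.$$
Consequently,
$$
\mathbb P(s_k\le t)\le Ct^{1-D}R^n\,\mathbb E\min\{1,t/s_{k-1}\}^n .
$$
Let $\beta'=n/(2D)-(k-1)D$. If $\beta'\le0$, the claim is trivial. Otherwise $0<\beta'<n$, and integrating the induction hypothesis bounds the expectation by $Ct^{\beta'}$. Since $tR^n\le C$, the claim follows. ∎

**Proof of Theorem 8(a) and (b).** Let $Y\in\mathbb R^{mD}$ be the vector of outputs. In (a), the hypothesis shows that the law of $Y$ is $\nu*\mathcal N(0,t^2I)$, for some law $\nu$ and a fixed $t>0$. Set $Y'=Y$ in this case.

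In (b), $Y$ is Gaussian given $\omega$. The conditional covariance of $(A,b)$ is at least $cI$, so the conditional covariance $\Sigma(\omega)$ of $Y$ is at least $cs_K^2I$. With an independent standard Gaussian vector $g$, set
$$
t=\epsilon^{2/(2+\beta)},\qquad Y'=Y+t\,\mathbf 1\{\lambda_{\min}(\Sigma(\omega))<t^2\}\,g .
$$
Lemma 9 gives $\mathbb E|Y-Y'|^2\le Ct^{2+\beta}=C\epsilon^2$. Given $\omega$, the vector $Y'$ is Gaussian with covariance at least $t^2I$. So its law again has the form $\nu*\mathcal N(0,t^2I)$.

In both cases, symmetry of the Gaussian and (4) give
$$\nu(|y|>R)\le2\,\mathbb P(|Y'|>R)\le\epsilon^4\qquad\text{for }R=CL^{(K+1)/2}.$$
Proposition 1 and (3) provide a GMM of size $C(RL/t)^{mD}$ with error $\epsilon L^C$. Replacing $\epsilon$ by $\epsilon L^{-C-1}$ proves both bounds. If $n\ge4KD^2$, then $\beta\ge n/(4D)$, which gives the last assertion of (b). ∎

**Proof of Theorem 8(c).** Restrict to three affinely independent inputs $x_1,x_2,x_3$ and to the first two outputs. Let $Y$ be the $2\times2$ matrix with columns $f^w(x_i)-f^w(x_3)$, for $i=1,2$. Then
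$$Y=\sum_{j\le n}a_jd_j^\top,\qquad d_j=\big(h_{K,j}(x_i)-h_{K,j}(x_3)\big)_{i=1,2}.$$

*Step 1: the characteristic function.* Given $\theta$, the $d_j$ are independent and identically distributed in $[-2,2]^2$. The three pre-activations of a neuron are centered Gaussian with covariance $\Sigma=H_{K-1}^\top H_{K-1}+\mathbf 1\mathbf 1^\top\preceq CI$.

For $K=1$, the matrix $\Sigma$ is fixed and invertible. For $K\ge2$ we have $\det\Sigma\ge s_{K-1}^6$, and Lemma 9 with $D=3$ gives $\mathbb P(s_{K-1}\le t)\le Ct^{3n+3}$. In both cases $\mathbb E(\det\Sigma)^{-n/2}<\infty$.

At the point $\tanh z$, the three activations have density equal to the $\mathcal N(0,\Sigma)$ density at $z$ times $\prod_i\cosh^2z_i$. This is positive, continuous and at most $C(\det\Sigma)^{-1/2}$. So the conditional density of $d_j$ obeys the same upper bound, and it is bounded below near $0$ by a positive number depending on $\theta$.

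Integrate over the $a_j$, then over the $d_j$ in the right singular basis of $\Xi$, and finally over $\theta$. For every $2\times2$ matrix $\Xi$ with singular values $r_1,r_2$, this gives
$$
\varphi(\Xi):=\mathbb Ee^{\mathrm i\langle\Xi,Y\rangle}=\mathbb E\Big[\mathbb E\big(e^{-|\Xi d_1|^2/2}\mid\theta\big)^n\Big]\asymp(1+r_1)^{-n}(1+r_2)^{-n}. \tag{11}
$$

*Step 2: the network is detected in every direction.* Put $T=\operatorname{tr}Y$ and $V=(Y_{11}-Y_{22},\,Y_{12}+Y_{21})$. For large $\lambda$, a unit vector $v\in\mathbb R^2$ and a constant $\zeta\in(0,1]$ to be chosen, define
$$
\psi_v(Y)=\exp\Big(\mathrm i\lambda(T+v\cdot V)-\tfrac\lambda2|V-\zeta v|^2\Big).
$$
This function is $C\lambda$-Lipschitz. For $p\in\mathbb R^2$ let
$$\Xi_p=\begin{pmatrix}\lambda+p_1&p_2\\p_2&\lambda-p_1\end{pmatrix}.$$
Its singular values are $\lambda+|p|$ and $\big|\lambda-|p|\big|$, and $\langle\Xi_p,Y\rangle=\lambda T+p\cdot V$. With $G\sim\mathcal N(0,\lambda I_2)$, the Fourier representation of the Gaussian factor gives
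$$
\mathbb E\psi_v(Y)=\mathbb E\big[e^{-\mathrm i\zeta G_1}\varphi(\Xi_{\lambda v+G})\big],
$$
where $G_1$ and $G_2$ are the components of $G$ along and across $v$.

The event $|G|>\lambda/2$ has probability at most $e^{-c\lambda}$. Outside it,
$$0\le|\lambda v+G|-\lambda-G_1\le G_2^2/\lambda.$$
There, (11) gives $\varphi\le C\lambda^{-n}(1+G_2^2/\lambda)^n(1+|G_1|)^{-n}$. It also gives $\varphi\ge c\lambda^{-n}$ when $|G_1|\le1$ and $|G_2|\le\sqrt\lambda$. Since $\varphi>0$ and $n\ge3$,
$$
\mathbb E\varphi(\Xi_{\lambda v+G})\ge c\lambda^{-n-1/2},\qquad\mathbb E\big[|G_1|\,\varphi(\Xi_{\lambda v+G})\big]\le C\lambda^{-n-1/2}.
$$
Using $\cos x\ge1-|x|$ and fixing $\zeta$ small, we obtain
$$
\operatorname{Re}\mathbb E\psi_v(Y)\ge c\lambda^{-n-1/2}\qquad\text{for every unit vector }v. \tag{12}
$$

*Step 3: a Gaussian is detected only near one direction.* Suppose now that $(T,V)$ has an arbitrary Gaussian law $\gamma$. Write $T=\ell\cdot V+T'$, with $T'$ independent of $V$, and use an eigenbasis of the covariance of $V$. For a scalar $Z\sim\mathcal N(\mu,s^2)$, completing the square gives
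$$
\big|\mathbb Ee^{\mathrm i\lambda xZ-\lambda(Z-y)^2/2}\big|\le\exp\Big(-\frac{\lambda(\mu-y)^2+\lambda^2s^2x^2}{2(1+\lambda s^2)}\Big).
$$
This is at most $e^{-\lambda(\mu-y)^2/4}$ if $\lambda s^2\le1$, and at most $e^{-\lambda x^2/4}$ otherwise. Apply it to each coordinate of $V$, with $x=\ell_i+v_i$ and $y=\zeta v_i$. We get a point $v_\gamma\in\mathbb R^2$, independent of $v$, such that
$$
|\mathbb E_\gamma\psi_v|\le\exp\big(-\lambda\zeta^2|v-v_\gamma|^2/4\big). \tag{13}
$$

*Step 4: counting.* Define $\lambda$ by $\epsilon=c_1\lambda^{-n-3/2}$, with $c_1$ small. Let $q$ be a GMM of size $M$ with $\mathbb W_2(p_{nn},q)\le\epsilon$. By (12) and the Lipschitz bound, $|\mathbb E_q\psi_v|\ge c\lambda^{-n-1/2}$ for every unit vector $v$.

By (13), each $v$ then lies within $C\sqrt{(\log\lambda)/\lambda}$ of $v_\gamma$ for some component $\gamma$ of $q$. So $M$ discs of this radius cover the unit circle, and
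$$M\ge c\sqrt{\lambda/\log\lambda}\ge c\,\epsilon^{-1/(2n+3)}L^{-1/2}.\qquad∎$$
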